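\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Three-Query Proof that First and Second Price Auctions\\
Are Not Auto-bidding Incentive Compatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who uses auto-bidding reports a budget or a target
cost-per-acquisition (tCPA), and an automated agent turns the report into bids.
An auction is \emph{auto-bidding incentive compatible} (AIC) if a false report
never helps, whichever equilibria the agents reach. Alimohammadi, Mehta and
Perlroth proved that neither the first price auction, with ties resolved by the
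equilibrium, nor the second price auction is AIC, for budgets or for targets.

We prove this theorem with one inequality and one market, in which two
advertisers have values $(1,1,4)$ and $(4,1,1)$. The same computation covers
both auctions, both constraints, and both discrete and continuous queries. It
needs no characterization of equilibria.

We also examine the extension, stated in the same paper, to all truthful,
scale-invariant and symmetric auctions. We obtain a profitable misreport when a
bid $t$ times its only rival loses with probability $O(t^{-\beta})$ for some
$\beta>1/2$. Without an extra hypothesis the extension is false: allocating in
proportion to a small power of the bids is AIC for positive budgets and targets,
provided that bids are uniform or values are positive.
\end{abstract}

\section{Introduction}

Many online advertisers no longer choose their own bids. They give a spending
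constraint to an auto-bidder, the auto-bidder tries to buy as much value as the
constraint allows, and a separate auction sells each query. Because auto-bidders
react to one another, a change in one report can move every price in the market.

\citet{AMP} asked whether an advertiser can profit from this reaction, and called
an auction auto-bidding incentive compatible (AIC) if it cannot. Their main
theorem is that the first price auction (FPA) and the second price auction (SPA)
both fail to be AIC, under budget constraints and under tCPA constraints.

Their proof for FPA starts from the reports and solves for the bids. It describes
best responses by a knapsack argument, changes variables to reach an implicit
equation for the equilibrium, and solves an integral equation to find valuations
for which the solution is not monotone. Further arguments carry the result from
budgets to targets and from FPA to SPA. Two more examples treat SPA with
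discrete queries.

We start from the bids and read off the reports. A counterexample needs only a
sufficient condition for equilibrium, and weak duality supplies one: a pair of
bid multipliers gives an equilibrium for the constraints that it makes tight, as
long as each multiplier exceeds its target. What remains is arithmetic.

\subsection{Main Results}

Section~\ref{sec:warm} introduces the market, and Section~\ref{sec:model} fixes
the model. Section~\ref{sec:main} contains the proof that FPA and SPA are not AIC
(Theorem~\ref{thm:main}). This statement comprises Theorems~2.1, 4.1 and~5.6 of
\citet{AMP}.\footnote{Statement numbers refer to the arXiv version of May 2024.}
The equilibria we compare are of the kind studied there. Both competitors have
positive values, win something and exhaust their constraints, and the bids in SPA
are uniform.

Section~\ref{sec:truthful} is not needed for that proof. It concerns
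Theorem~5.8 of \citet{AMP}, which asserts the same conclusion for every truthful
auction that always allocates and is scale-invariant and symmetric. We do not
prove that assertion, because it is false (Theorem~\ref{thm:power}). Our
construction does give a profitable misreport under a tail condition on the
allocation rule (Theorem~\ref{thm:tail}). Table~\ref{tab:results} collects the
results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Per-query auction & Condition & Conclusion\\
\midrule
FPA and SPA & ties resolved by the equilibrium & not AIC\\
Truthful, under Assumption~\ref{ass} & tail exponent $\beta>1/2$
  & profitable misreport\\
Truthful, $x_a\propto b_a^{\alpha}$ with $0<\alpha<1/4$
  & uniform bids or positive values & AIC\\
\bottomrule
\end{tabular}
\caption{Results for positive budgets and targets.}
\label{tab:results}
\end{table}

\subsection{Related Work}

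The model and the main theorem are due to \citet{AMP}. So is the observation that
a two-advertiser FPA can reproduce the outcome of uniform bidding in SPA, and we
reprove the part of it that we use. The optimality of uniform bids in truthful
auctions is studied by \citet{ABM} and, for SPA, by \citet{CKSS}. Our
Claim~\ref{claim:br} is the easy direction of this theory, namely the Lagrangian
sufficiency argument of \citet{Everett}.

The closest constructions come from work on multiple equilibria in SPA. The
examples of \citet{CKSS} include budgeted bidders with mirror-image values who
can exchange a high and a low multiplier. \citet{LT} show that with equal targets
and values $(2,1)$ and $(1,2)$, either bidder can win everything, since a high
multiplier raises the rival's prices. They also give a larger example in which
lowering a target helps. We borrow the mirror symmetry and this explanation. Our
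contribution is to turn them into one short proof of all cases of the theorem,
including FPA, and including budgets on a continuum of queries, where a rival can
always afford some queries and so cannot be shut out.

AIC is a requirement on every selection of equilibria. \citet{LZ} weaken it by
comparing worst equilibria with worst, or best with best, and show that SPA with
tCPA advertisers meets the weaker requirements. We keep the original notion. Our
example, like the FPA example of \citet{AMP}, uses the freedom to select
equilibria.

\section{Warm Up: Winning More and Paying Less}\label{sec:warm}

Two advertisers compete for three queries, with the following values.
\begin{equation}\label{eq:market}
\begin{array}{c|ccc}
 & q_1&q_2&q_3\\\hline
\text{Advertiser 1}&1&1&4\\
\text{Advertiser 2}&4&1&1
\end{array}
\end{equation}
Run SPA, and let the advertisers bid their values times the multipliers $(3,1)$.
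Advertiser~1 wins $q_2$ and $q_3$, getting value $5$ for a payment of $2$.
Advertiser~2 wins $q_1$, getting value $4$ for a payment of $3$. The more
aggressive bidder wins more and pays less.

At multipliers $(1,3)$ the roles are reversed, so budgets of $3$ and $2$ are spent
exactly and advertiser~1 gets value $4$. At multipliers $\frac23(3,1)$,
advertiser~2 still spends $2$, while advertiser~1 gets value $5$ for only $4/3$.
Advertiser~1 would therefore like to report $4/3$ in place of $3$. We only have to
check that these profiles are equilibria.

\section{Model}\label{sec:model}

We use the model of \citet{AMP}. There are finitely many advertisers, at least
two. The query set $Q$ is either $[0,1]$ with Lebesgue measure or a finite set
with counting measure. Advertiser $a$ has an integrable value function
$v_a\ge0$. On query $q$, the auction maps the nonnegative bids to a winning
probability $x_a(q)$ and an expected payment $p_a(q)$. The total value and payment
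of $a$ are
\[
V_a=\int_Q v_ax_a,\qquad P_a=\int_Q p_a .
\]
In FPA and SPA a highest bidder wins and pays, respectively, its own bid or the
highest other bid. As in \citet[footnote~11]{AMP}, the resolution of ties is part
of the equilibrium. Our equilibria remain stable even if a deviator may resolve
ties as it pleases.

\subsection*{Auto-bidders and Advertisers}

A budget-advertiser reports $B_a>0$ and has $T_a=0$. A tCPA-advertiser reports
$T_a>0$ and has $B_a=0$. Given the other bids, the auto-bidder of $a$ chooses a
measurable bid function $b_a$ to
\begin{equation}\label{eq:problem}
\text{maximize } V_a\quad\text{subject to}\quad P_a\le B_a+T_aV_a .
\end{equation}
An \emph{equilibrium} for given reports is a profile of bid functions in which
every auto-bidder solves \eqref{eq:problem}. Bids are \emph{uniform} if
$b_a=\mu_av_a$ for a multiplier $\mu_a>0$. The payoff of advertiser $a$ is $V_a$
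if its true constraint holds, and $-\infty$ otherwise.

\subsection*{Auto-bidding Incentive Compatibility}

\begin{definition}\label{def:aic}
A \emph{profitable misreport} consists of two equilibria of one market, for
report profiles that differ only in the report of one advertiser, such that this
advertiser is truthful in the first and has a strictly higher payoff in the
second. An auction is \emph{AIC} if it admits no profitable misreport.
\end{definition}

This is the form in which \citet{AMP} apply their definition and \citet{LZ}
restate it. The original wording makes the comparison within each subgame perfect
equilibrium of the game in which advertisers report and auto-bidders then bid.
An auction that is AIC in our form is also AIC in that wording.
Appendix~\ref{app:spe} shows that our market refutes AIC in that wording too.

\section{First and Second Price Auctions}\label{sec:main}

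\begin{theorem}[\citealp{AMP}]\label{thm:main}
If at least two advertisers are budget-advertisers, or at least two are
tCPA-advertisers, then neither FPA nor SPA is AIC. This holds with discrete and
with continuous queries.
\end{theorem}

\subsection*{Step 1: A Test for Best Responses}

\begin{claim}\label{claim:br}
In any auction, fix the bids of everyone but $a$. Suppose that the bids of $a$
make its constraint tight and, for some $\mu_a>T_a$, maximize $\mu_av_ax_a-p_a$
on every query. Then they solve \eqref{eq:problem}.
\end{claim}

\begin{proof}
If other feasible bids give value $V'$ and payment $P'$, then
\begin{equation}\label{eq:chain}
(\mu_a-T_a)V'-B_a\;\le\;\mu_aV'-P'\;\le\;\mu_aV_a-P_a\;=\;(\mu_a-T_a)V_a-B_a ,
\end{equation}
by feasibility, maximality and tightness, in that order. Hence $V'\le V_a$.
\end{proof}

\subsection*{Step 2: From Multipliers to Equilibria}

Take two advertisers and multipliers $\mu_1,\mu_2>0$, and call $\mu_av_a(q)$ the
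\emph{scaled value} of $a$. In SPA, let each bid its scaled value. In FPA, let
both bid the smaller scaled value, and give the tie to the advertiser with the
larger one. In both auctions, \emph{the larger scaled value wins and pays the
smaller}. A query with equal scaled values may be split in any proportion.

\begin{lemma}\label{lem:eq}
These bids are an equilibrium for any reports that they make tight, provided that
$T_1<\mu_1$ and $T_2<\mu_2$.
\end{lemma}

\begin{proof}
Let $c$ be the opponent's bid on a query. Winning costs at least $c$, so every bid
of $a$ gives $\mu_av_ax_a-p_a\le\max(\mu_av_a-c,0)$. The prescribed bid attains
this bound: when it wins it pays $c\le\mu_av_a$, and it loses only when
$c\ge\mu_av_a$. Apply Claim~\ref{claim:br}.
\end{proof}

\subsection*{Step 3: The Instance}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give two advertisers of the same type the values \eqref{eq:market}. In the
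continuous model, let $q_1,q_2,q_3$ be the thirds of $[0,1]$ and spread each value
evenly over its third. Any further advertisers have value zero and bid zero, which
is optimal for them and affects nobody. Step~2 gives the following outcomes in both
auctions, with winners in bold.
\[
\begin{array}{cccccccc}
\toprule
\text{Row}&(\mu_1,\mu_2)&\mu_1v_1&\mu_2v_2&(V_1,V_2)&(P_1,P_2)&P_1/V_1&P_2/V_2\\
\midrule
1&(15,45)&(15,15,\mathbf{60})&(\mathbf{180},\mathbf{45},45)&(4,5)&(45,30)&45/4&6\\
2&(30,10)&(30,\mathbf{30},\mathbf{120})&(\mathbf{40},10,10)&(5,4)&(20,30)&4&15/2\\
3&(24,8)&(24,\mathbf{24},\mathbf{96})&(\mathbf{32},8,8)&(5,4)&(16,24)&16/5&6\\
\bottomrule
\end{array}
\]
Every row has $P_a/V_a<\mu_a$. By Lemma~\ref{lem:eq}, each row is an equilibrium
for the budgets $P_a$, and also for the targets $P_a/V_a$.

Let the true budgets be $(45,30)$, or let the true targets be $(45/4,6)$. Row~1 is
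then a truthful equilibrium, and it gives advertiser~1 value $4$. If advertiser~1
alone changes its report, to budget $20$ or to target $16/5$, then Row~2 or Row~3,
respectively, is an equilibrium. There advertiser~1 meets its true constraint and
gets value $5$.
\end{proof}

\begin{remark}
The continuous analysis of \citet{AMP} assumes that $v_1/v_2$ is strictly
increasing. To meet this assumption as well, add $q-m$ to $v_1(q)$, where $m$ is
the midpoint of the third containing $q$. The ratio becomes strictly increasing
and stays within $1/18$ of its old values $1/4$, $1$ and $4$. It does not cross the
thresholds $\mu_2/\mu_1\in\{1/3,3\}$ inside a third, and the integral of $v_1$ over
each third is unchanged. So all the totals $V_a$ and $P_a$ in the table stay the
same.
\end{remark}

\section{Truthful Auctions}\label{sec:truthful}

We now consider randomized truthful auctions. Following \citet{Myerson}, these
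have $x_a$ non-decreasing in $b_a$ and
\begin{equation}\label{eq:myerson}
p_a(\mathbf b)=b_ax_a(\mathbf b)-\int_0^{b_a}x_a(z,\mathbf b_{-a})\,dz ,
\end{equation}
so that the bid $w$ maximizes $wx_a-p_a$. By Claim~\ref{claim:br}, uniform bids are
again an equilibrium for any reports that they make tight, provided that
$T_a<\mu_a$.

\begin{assume}\label{ass}
The winning probabilities sum to one. They do not change when all bids are
multiplied by the same positive number. Exchanging the bids of two advertisers
exchanges their winning probabilities.
\end{assume}

Theorem~5.8 of \citet{AMP} states that no truthful auction satisfying this
assumption is AIC. We first give a condition under which the conclusion holds,
and then show that some condition is needed.

\subsection{Auctions in Which High Bids Rarely Lose}

Let $g(t)=x_1(t,1,0,\dots,0)$ be the winning probability of a bid $t$ times its
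only rival.

\begin{theorem}\label{thm:tail}
Suppose that a truthful auction satisfies Assumption~\ref{ass}, and that
$1-g(t)=O(t^{-\beta})$ as $t\to\infty$ for some $\beta>1/2$. Then it admits a
profitable misreport, for any two or more advertisers of either type, with
discrete or continuous queries.
\end{theorem}

\begin{proof}
We may assume that $\beta<1$. The assumption gives $g(t)+g(1/t)\le1$. Fix $k>1$
with $g(k)>1/2$, so that $g(k)>g(1/k)$. By \eqref{eq:myerson}, a bid $b$ against a
bid $c>0$ pays $c\,\pi(b/c)$, where
\[
\pi(t)=\int_0^t\bigl(g(t)-g(s)\bigr)\,ds .
\]
The function $\pi$ is non-decreasing, with $\pi(k)>0$ and $\pi(t)\le tg(t)$. Also
$\pi(t)\le\int_0^t(1-g)=O(t^{1-\beta})$.

Replace the values in \eqref{eq:market} by $(1,1/M,M)$ and $(M,1/M,1)$, where
$M>k^2$. Treat further advertisers and continuous queries as before. At
multipliers $(k,1)$, a comparison term by term gives
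\[
V_1=g\!\left(\tfrac kM\right)+\tfrac1M\,g(k)+Mg(kM)\;>\;
g\!\left(\tfrac1{kM}\right)+\tfrac1M\,g\!\left(\tfrac1k\right)
+Mg\!\left(\tfrac Mk\right)=V_2 .
\]
Each advertiser outbids the other by a factor greater than $k$ on one query, so
$0<P_a<\mu_aV_a$ by \eqref{eq:myerson}. As $M\to\infty$ we have
$M\pi(k/M)\le kg(k/M)\to0$, and hence
\[
P_1=\pi(kM)+o(1),\qquad P_2\ge k\,\pi(M/k).
\]
Choose $\theta$ with $k^{2(1-\beta)}<\theta<k$. Infinitely many integers $j>0$
satisfy $\pi(k^{2j+1})\le\theta\,\pi(k^{2j-1})$, since otherwise $\pi(k^{2j+1})$
would grow at least like $\theta^j$. For large such $j$ and $M=k^{2j}$, we get
$P_2-P_1\ge(k-\theta)\pi(k)-o(1)>0$. Fix such an $M$, together with the resulting
numbers $V_1>V_2$ and $P_1<P_2$.

We finish as in Section~\ref{sec:warm}. Let the true constraints be those that are
tight at multipliers $(1,k)$. There advertiser~1 gets $V_2$ for a payment of $P_2$,
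and advertiser~2 gets $V_1$ for $P_1$. Put $s=P_1/P_2$ if advertiser~2 has a budget,
and $s=P_1V_2/(P_2V_1)$ if it has a target. In both cases $s<1$. At multipliers
$s(k,1)$ the constraint of advertiser~2 is still tight, and advertiser~1 gets
$V_1>V_2$ for $sP_1<P_2$. Reporting the constraint that is tight at this outcome is
a profitable misreport.
\end{proof}

\subsection{A Truthful Auction That Is AIC}

The \emph{power auction} with exponent $\alpha>0$ allocates by
\[
x_a(\mathbf b)=\frac{b_a^\alpha}{\sum_jb_j^\alpha},
\]
splits the query evenly if all bids are zero, and charges \eqref{eq:myerson}. It is
truthful and satisfies Assumption~\ref{ass}. The allocation rule is familiar from
contests \citep{Tullock} and quasi-proportional auctions \citep{MMN}.

\begin{theorem}\label{thm:power}
Let $0<\alpha<1/4$, or let $0<\alpha<1/2$ if all advertisers have budgets. For any
number of advertisers with positive budgets or targets, the power auction admits
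no profitable misreport between equilibria with uniform bids. In markets where all
values are positive, it admits no profitable misreport at all.
\end{theorem}

Uniform bids are the setting of \citet{AMP} for truthful auctions (see their
Remark~3.1), so this contradicts their Theorem~5.8. The proof given there
integrates an inequality between the logarithmic derivatives of two payment
functions and infers the same inequality between the functions. Integration yields
only that their ratio is monotone. For budgets and uniform bids,
Theorem~\ref{thm:power} also shows that the threshold $1/2$ in
Theorem~\ref{thm:tail} cannot be lowered.

\begin{proof}
We prove the first statement by a diagonal dominance argument. The second follows
from it and Claim~\ref{claim:uniform} in Appendix~\ref{app:uniform}.

On a query with $b_a>0$, put $c=(\sum_{j\ne a}b_j^\alpha)^{1/\alpha}$. If $c=0$,
then $a$ wins for free. Otherwise, with $t=b_a/c$,
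\[
x_a=g(t)=\frac{t^\alpha}{1+t^\alpha},\qquad
\frac{p_a}{b_a}=\int_0^1w(ut)\,du,\qquad
w(t)=tg'(t)=\frac{\alpha t^\alpha}{(1+t^\alpha)^2}.
\]
The elasticities $tg'/g=\alpha(1-g)$ and $tw'/w=\alpha(1-2g)$ lie in
$[-\alpha,\alpha]$. Therefore
\begin{equation}\label{eq:elastic}
\text{if $\log t$ moves by at most $\delta$, then $\log x_a$ and
$\log(p_a/b_a)$ move by at most $\alpha\delta$.}
\end{equation}

Suppose that almost no query valued by $a$ is valued by anyone else. Under uniform
bids, $a$ then gets all its value for free and affects nobody, so we discard it.
Every remaining advertiser has $V_a,P_a>0$. Its constraint is tight in equilibrium,
because otherwise a slightly larger multiplier would stay feasible and gain value.
Its report thus equals $C_a$, where $C_a=P_a$ for a budget and $C_a=P_a/V_a$ for a
target.

Compare an equilibrium $\mu$ in which advertiser~1 is truthful with an equilibrium
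$\mu'$ in which it alone has changed its report. Let $d_a=\log(\mu_a'/\mu_a)$ and
$D=\max_a|d_a|$. We may assume that $D>0$. On each query, $\log b_a$ and $\log c$
move by at most $D$, so $\log t$ moves by at most $2D$. By \eqref{eq:elastic},
$\log V_a$ and $\log(P_a/\mu_a)$ move by at most $2\alpha D$. Hence
\[
\bigl|\log(C_a'/C_a)-d_a\bigr|<D ,
\]
since the left side is at most $2\alpha D$ for a budget and at most $4\alpha D$ for
a target.

For $a\ne1$ we have $C_a'=C_a$, so $|d_a|<D$. Thus $d_1=\pm D$. If $d_1=D$, then
$C_1'>C_1$, and advertiser~1 violates its true constraint. If $d_1=-D$, then its
ratio $t$ rises on no query, so its value does not rise.
\end{proof}

\appendix

\section{Subgame Perfect Equilibria}\label{app:spe}

A subgame perfect equilibrium selects a bidding equilibrium for every profile of
reports, and specifies reports from which no advertiser wants to deviate. For the
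market and true constraints of Theorem~\ref{thm:main}, we construct one in which
advertiser~1 does strictly better than it would by reporting truthfully. All
bidding equilibria below come from Lemma~\ref{lem:eq}, so the construction covers
both auctions and both query models. Further advertisers report truthfully and
always bid zero, and the selection ignores their reports.

\paragraph{Budgets $(45,30)$.}
Use multipliers $(k,1)$ and raise $k$ from $1/4$ to $4$. At each of $k=1/4,1,4$,
pause and transfer the tied query continuously from advertiser~2 to advertiser~1.
Along this path $V_1$ never falls, $V_2$ never rises, and $P_1/P_2$ moves
continuously from $0$ to $\infty$. This ratio equals $45/30$ at $k=1/3$ and $20/30$
at $k=3$. Any point with $P_1/P_2=B_1/B_2$ gives, after scaling both multipliers, a
tight equilibrium for the reports $(B_1,B_2)$.

Select Row~1 at $(45,30)$ and Row~2 at $(20,30)$. At every other profile $(B,30)$
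with $B<45$, select a point before $k=1/3$, so that $V_1\le4$. At $(20,B)$ with
$B<30$, select a point after $k=3$, so that $V_2\le4$. Elsewhere select any point
with the right ratio. These points exist by the intermediate value theorem.

The reports $(20,30)$ give payoffs $(5,4)$. A deviation above the true budget gives
$-\infty$, and any other deviation gives at most $4$. So we have a subgame perfect
equilibrium, and in it the truthful report would give advertiser~1 only $4$.

\paragraph{Targets $(45/4,6)$.}
At the truthful profile, select Row~1. At equal reports $(T,T)$, use multipliers
$(4T,5T/2)$. The values are $(5,4)$ and the payments are $(5T,4T)$, so
Lemma~\ref{lem:eq} applies. At any other profile, let $T$ be the larger report. Give
its advertiser the multiplier $5T$ and the other advertiser the multiplier $T$. The
former wins everything, getting value $6$ for $6T$, and the latter has value and
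payment zero. Both constraints are tight, and Lemma~\ref{lem:eq} applies again.

At the reports $(7,6)$, advertiser~1 gets its largest possible value, $6$, within
its true target. Advertiser~2 can win something only by reporting at least $7$, and
then it pays at least $7$ per unit of value, which violates its true target. So we
have a subgame perfect equilibrium, and in it the truthful report would give
advertiser~1 only $4$.

\section{Uniform Bids in the Power Auction}\label{app:uniform}

\begin{claim}\label{claim:uniform}
Let $0<\alpha<1/2$ and let all values be positive. In every equilibrium of the power
auction, all bids are uniform almost everywhere.
\end{claim}

\begin{proof}
Fix $a$ and the other bids, and define $c$ and $C_a$ as in the proof of
Theorem~\ref{thm:power}. If $c=0$ almost everywhere, then positive bids win
everything for free, so every best response is positive almost everywhere.

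Otherwise, consider the bids $\mu_av_a$, which give $V_a,P_a>0$. By
\eqref{eq:elastic}, adding $d$ to $\log\mu_a$ adds $d$ to $\log C_a$, up to an error
of at most $2\alpha|d|$. So $C_a$ runs continuously from $0$ to $\infty$, and some
$\mu_a$ makes the constraint tight. We have $\mu_a>T_a$ because $P_a<\mu_aV_a$. Any
best response has $V'\ge V_a$, which forces equality throughout \eqref{eq:chain}. It
therefore maximizes $\mu_av_ax_a-p_a$ on almost every query. Where $c>0$, the only
maximizer is $\mu_av_a$, since $x_a$ is strictly increasing in the bid. Where $c=0$,
every maximizer is positive.

In both cases the bids of $a$ are positive almost everywhere. This holds for every
advertiser, so each of them faces $c>0$ almost everywhere and bids $\mu_av_a$ almost
everywhere.
\end{proof}

\end{document}
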